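# Superlinear convergence under quasinormality for analytic nonlinear semidefinite programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

Quasinormality keeps the multipliers of augmented Lagrangian methods for nonlinear semidefinite programming (NSDP) bounded. We show that, for real-analytic data, it also suffices for superlinear convergence. The method combines a proximal augmented Lagrangian scheme with extrapolated Newton steps and is analyzed in exact arithmetic. For almost every proximal center, if the augmented Lagrangian iterates have a feasible accumulation point satisfying relaxed quasinormality, then the method converges to a Karush–Kuhn–Tucker (KKT) point and a Lagrange multiplier with R-order greater than one. Eventually it solves one linear system per iteration. No second-order condition, strict complementarity, or uniqueness of solutions or multipliers is assumed. For analytic convex problems, including linear semidefinite programs, the existence of a KKT point is enough. The order depends on the problem. We also prove that no deterministic method using derivatives up to a fixed order attains an order bounded away from one, even on analytic problems with two variables and one nondegenerate constraint.

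**Key words:** Nonlinear Semidefinite Programming, Quasinormality, Augmented Lagrangian Methods, Superlinear Convergence, Puiseux Series

**AMS subject classifications:** 90C22, 90C30, 65K05, 65H20.

## 1 Introduction

The convergence theory of nonlinear semidefinite programming (NSDP) has a global part and a local part, and they rest on very different assumptions. The global part requires only weak constraint qualifications [2]. Santos [22] recently extended Hestenes' quasinormality condition [14], and its relaxed form [1], to NSDP. She proved that either condition bounds the multipliers of the safeguarded augmented Lagrangian method along subsequences converging to a feasible point, which is therefore a KKT point. These conditions allow redundant constraints and unbounded multiplier sets, and they do not involve the objective function.

The local part asks for much more. The classical rates for augmented Lagrangian and interior-point methods use nondegeneracy and a second-order sufficient condition [25, 26]. Recent Newton-type methods relax these hypotheses but keep a condition of each kind [4, 11, 17]. Results for degenerate problems in related settings rely on quadratic growth [3] or on an error bound with a sufficiently large exponent [15]. Even for linear semidefinite programs, the standard superlinear theory assumes strict complementarity [18].

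We ask whether the hypothesis of the global theory already allows a KKT point and a multiplier to be computed superlinearly. The question is meaningful only if the work per iteration is fixed, since any convergent sequence can be accelerated by skipping terms. We therefore count Newton steps.

For analytic data the answer is affirmative. After a generic regularization that vanishes in the limit, the stationary points of the augmented Lagrangian lie on curves parametrized by the penalty parameter $\rho$. Quasinormality prevents the multipliers from having a pole at $\rho=\infty$, so the primal-dual curves are analytic in a fractional power of $1/\rho$. The region where Newton's method works may shrink as $\rho$ grows, but only polynomially fast. Extrapolation of sufficiently high degree stays inside it.

Several ingredients have a long history. Extrapolation along penalty trajectories goes back to Fiacco and McCormick [12], and it gives superlinear methods under linear independence and second-order sufficiency [10, 13]. Generic parameters are the basis of probability-one homotopies [7]. Extrapolation in a fractional power of the parameter is the idea behind the power series method of Morgan, Sommese, and Wampler [19] for singular solutions of analytic equations, which is the closest precedent for our method. Stoer, Wechs, and Mizuno [24] used a square-root parametrization for degenerate linear complementarity problems, and Basu and Mohammad-Nezhad [5] studied reparametrizations that make the central path of a linear semidefinite program analytic at its endpoint. Deflation [16] restores quadratic convergence at isolated singular roots by using derivatives whose order grows with the singularity. To our knowledge, no earlier result gives a superlinear rate per Newton step for analytic NSDP under a constraint qualification alone.

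**Main Contributions.**

- For analytic NSDP and almost every proximal center, we prove primal-dual convergence with R-order greater than one whenever the augmented Lagrangian iterates have a feasible accumulation point satisfying relaxed quasinormality (Theorem 1). The method uses only first and second derivatives and needs no problem constants. A deterministic choice of centers works if the iterates are bounded and all their accumulation points are of this kind.

- We obtain the same rate for every analytic convex problem that has a KKT point (Corollary 2). This covers all linear semidefinite programs with primal and dual solutions and no duality gap.

- We show that the order has to depend on the problem. For every $\beta>1$, every deterministic method using derivatives up to a fixed order has R-order at most $\beta$ on some analytic problem with a nondegenerate constraint and a unique KKT point (Theorem 2).

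Section 2 collects the preliminaries, and Section 3 describes the augmented Lagrangian path. Section 4 analyzes the extrapolated Newton iteration. Section 5 contains the convergence theorem and its applications, and Section 6 the lower bound. Section 7 closes with final remarks.

## 2 Preliminaries

### 2.1 Notations

The space $\mathbb S^m$ of symmetric matrices carries the Frobenius inner product, and $[\cdot]_+$ is the projection onto the positive semidefinite cone $\mathbb S^m_+$. If an orthogonal matrix $U$ diagonalizes $A$, then $\lambda_i^U(A)$ is the $i$-th diagonal entry of $U^\top AU$. We consider

$$
\min_{x\in\mathbb R^n} f(x)\quad\text{s.t.}\quad H(x)=0,\quad G(x)\preceq 0, \tag{NSDP}
$$

where $f:\mathbb R^n\to\mathbb R$, $H:\mathbb R^n\to\mathbb S^\ell$ and $G:\mathbb R^n\to\mathbb S^m$ are **real-analytic throughout the paper**.

The Lagrangian is $\mathcal L(x,\Lambda,\Omega):=f(x)+\langle H(x),\Lambda\rangle+\langle G(x),\Omega\rangle$. An element $(x,\Lambda,\Omega)$ of $\mathbb E:=\mathbb R^n\times\mathbb S^\ell\times\mathbb S^m$ is a *KKT triple* if $x$ is feasible, $\Omega\succeq0$, $\langle G(x),\Omega\rangle=0$ and $\nabla_x\mathcal L(x,\Lambda,\Omega)=0$. The infeasibility measure and the augmented Lagrangian are

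$$
\Phi(x):=\|H(x)\|^2+\|[G(x)]_+\|^2,
$$

$$
\mathcal L_\rho(x,\Lambda,\Omega):=f(x)+\frac\rho2\Big(\|H(x)+\Lambda/\rho\|^2+\|[G(x)+\Omega/\rho]_+\|^2\Big).
$$

A sequence $\{z^k\}$ converges to $\bar z$ with *R-order at least* $\beta>1$ if $\|z^k-\bar z\|\le C\theta^{\beta^k}$ for some $C>0$ and $\theta\in(0,1)$. Accuracy $\varepsilon$ is then reached after $O(\log\log(1/\varepsilon))$ terms.

### 2.2 Quasinormality and augmented Lagrangian sequences

**Definition 1** ([22, Definitions 3 and 7])**.** A feasible point $\bar x$ satisfies *quasinormality* if the following configuration does not exist: a nonzero pair $(\Lambda,\Omega)\in\mathbb S^\ell\times\mathbb S^m_+$, a sequence $x^k\to\bar x$, and orthogonal matrices $V_k\to V$ and $U_k\to U$, where $V_k,V,U_k,U$ diagonalize $H(x^k),\Lambda,G(x^k),\Omega$, respectively, such that

(i) $DH(\bar x)^*\Lambda+DG(\bar x)^*\Omega=0$;

(ii) $\lambda_i^{V_k}(H(x^k))\lambda_i^V(\Lambda)>0$ whenever $\lambda_i^V(\Lambda)\ne0$, and $\lambda_j^{U_k}(G(x^k))>0$ whenever $\lambda_j^U(\Omega)>0$.

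It satisfies *relaxed quasinormality* (RQN) if no such configuration has the additional property that

(iii) among the violations $|\lambda_i^{V_k}(H(x^k))|$ and $[\lambda_j^{U_k}(G(x^k))]_+$, each one paired with a zero eigenvalue of the multiplier is little-o of each one paired with a nonzero eigenvalue.

Robinson's condition implies quasinormality, which implies RQN, and both implications are strict [22].

We use the augmented Lagrangian with a proximal term, as in [21]. The proximal point and the safeguarded multipliers together form the *center*. Unlike in [22], the centers and the penalty parameters are prescribed in advance.

**Definition 2.** Let $1<\rho_p\to\infty$, and let $w_p=(a_p,\bar\Lambda_p,\bar\Omega_p)\in\mathbb E$ be a bounded sequence of centers. An *augmented Lagrangian sequence* is a sequence $\{x_p\}_{p\ge2}$ such that

$$
\|\nabla\varphi_p(x_p)\|\le\rho_p^{-p},\qquad\text{where}\quad \varphi_p(x):=\mathcal L_{\rho_p}(x,\bar\Lambda_p,\bar\Omega_p)+\frac{\|x-a_p\|^2}{2\rho_p}. \tag{1}
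$$

Its multipliers are $\Lambda_p:=\bar\Lambda_p+\rho_pH(x_p)$ and $\Omega_p:=[\bar\Omega_p+\rho_pG(x_p)]_+$.

Dividing (1) by $\rho_p$ shows that every accumulation point of $\{x_p\}$ is stationary for $\Phi$. The next lemma is the argument of [22, Theorems 4 and 9], which we repeat for this variant.

**Lemma 1.** *If a subsequence $\{x_p\}_{p\in K}$ converges to a feasible point $x^*$ satisfying RQN, then $\{(\Lambda_p,\Omega_p)\}_{p\in K}$ is bounded.*

*Proof.* Otherwise, along a further subsequence, $\eta_p:=\|(\Lambda_p,\Omega_p)\|\to\infty$ and $(\Lambda_p,\Omega_p)/\eta_p\to(\Lambda,\Omega)\ne0$. By (1), $\nabla_x\mathcal L(x_p,\Lambda_p,\Omega_p)\to0$, which gives (i). Since the centers are bounded and $[\cdot]_+$ is nonexpansive,

$$
\frac{\rho_p}{\eta_p}\big(H(x_p),[G(x_p)]_+\big)\to(\Lambda,\Omega).
$$

Pass to a subsequence along which eigenbases of $H(x_p)$ and $G(x_p)$ converge. Their limits diagonalize $\Lambda$ and $\Omega$, and the eigenvalues on the left converge to the corresponding ones on the right. This gives (ii), for large $p$, and (iii), contradicting RQN. □

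### 2.3 Subanalytic sets

We call a set or a map *definable* if it is globally subanalytic. We use the following standard facts [8, 9].

**(S1)** Semialgebraic sets and restrictions of analytic maps to compact balls are definable. So is any set described from definable ones by a first-order formula.

**(S2)** A definable subset of $\mathbb R$ is a finite union of points and intervals. A definable set of measure zero is nowhere dense.

**(S3)** A definable subset of $(0,1)\times\mathbb E$ whose fibers over all small $t$ are finite is, over some interval $(0,t_0)$, a finite union of graphs of definable maps.

**(S4)** If $\mu:(0,t_0)\to\mathbb R$ is definable, then for some integer $q\ge1$ and all small $s>0$, $\mu(s^q)$ is given by a convergent Laurent series with finitely many negative powers. In particular, if $\mu>0$, then $\mu(t)>t^\nu$ for some integer $\nu\ge1$ and all small $t$.

## 3 The augmented Lagrangian path

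For $z=(x,\Lambda,Z)\in\mathbb E$, let $\Pi(z):=(x,\Lambda,[Z]_+)$. The normal map [20] of the KKT system is

$$
N(z):=\big(\nabla_x\mathcal L(x,\Lambda,[Z]_+),\ -H(x),\ Z-[Z]_+-G(x)\big).
$$

Thus $N(z)=0$ if and only if $\Pi(z)$ is a KKT triple and $Z=[Z]_++G(x)$. For a center $w\in\mathbb E$ and $t\ge0$, define

$$
F_w(z,t):=N(z)+t(\Pi(z)-w).
$$

This map encodes the subproblems (1). Indeed, put $t_p:=1/\rho_p$, $M_p:=\bar\Omega_p+\rho_pG(x_p)$ and

$$
z_p:=(x_p,\Lambda_p,Z_p),\qquad Z_p:=\Omega_p+t_p(M_p-\Omega_p)=\Omega_p+G(x_p)-t_p(\Omega_p-\bar\Omega_p). \tag{2}
$$

Since $\Omega_p=[M_p]_+$, we have $[Z_p]_+=\Omega_p$. Substitution gives $F_{w_p}(z_p,t_p)=(\nabla\varphi_p(x_p),0,0)$, so that

$$
\|F_{w_p}(z_p,t_p)\|\le t_p^{\,p}. \tag{3}
$$

The map $F_w$ is locally Lipschitz, and it is analytic where $Z$ is nonsingular. We call $(z,t)$ *regular* if both $Z$ and $D_zF_w(z,t)$ are nonsingular. This property does not depend on $w$. At a regular pair, the Newton step is

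$$
\mathcal T_w(z,t):=z-D_zF_w(z,t)^{-1}F_w(z,t).
$$

It requires the first and second derivatives of the data at $x$, one spectral decomposition, and one linear system.

The zeros of $N$ may be nonisolated and highly degenerate. The next result shows that, for most centers, this degeneracy appears only polynomially fast as $t\downarrow0$.

**Proposition 1.** *For each closed ball $Q\subset\mathbb E$ there is a nowhere dense set $\mathcal W_Q\subset\mathbb E$ of measure zero with the following property. For every $w\notin\mathcal W_Q$ there are positive integers $q,\nu,\nu'$, a number $\bar s\in(0,1)$, and finitely many $\mathbb E$-valued convergent power series $\zeta_j$ such that, for $0<s\le\bar s$:*

*(a) the zeros of $F_w(\cdot,s^q)$ in $Q$ are the points $\zeta_j(s)$;*

*(b) if $\|z-\zeta_j(s)\|\le s^\nu$, then $(z,s^q)$ is regular and*

$$
\|\mathcal T_w(z,s^q)-\zeta_j(s)\|\le s^{-\nu}\|z-\zeta_j(s)\|^2;
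$$

*(c) if $z\in Q$ and $\|F_w(z,s^q)\|\le s^{\nu'}$, then $\|z-\zeta_j(s)\|\le s^{\nu+2}$ for some $j$.*

*Proof.* The projection $[\cdot]_+$ is semialgebraic. By (S1), the map $F$, the set of regular pairs and the map $\mathcal T$ are definable in $(z,t,w)$ when $z$ is restricted to a compact ball. Let

$$
T_w:=\{t\in(0,1): F_w(z,t)=0\text{ for some }z\in Q\text{ with }(z,t)\text{ not regular}\},
$$

and let $\mathcal W_Q$ be the definable set of those $w$ for which $0$ lies in the closure of $T_w$.

Fix $t>0$. The equation $F_w(z,t)=0$ reads $\Psi_t(z)=w$, where $\Psi_t:=\Pi+N/t$. The map $\Psi_t:\mathbb E\to\mathbb E$ is locally Lipschitz, so it sends the null set $\{\det Z=0\}$ to a null set. On the complement it is smooth, and its critical values form a null set by Sard's theorem. Hence $\{w:t\in T_w\}$ is null. If $w\in\mathcal W_Q$, then $T_w$ contains an interval by (S2), and therefore a rational number. Thus $\mathcal W_Q$ lies in a countable union of null sets. By (S2) it is also nowhere dense.

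Now fix $w\notin\mathcal W_Q$. For small $t$, all zeros of $F_w(\cdot,t)$ in $Q$ are regular, hence isolated, hence finite in number. By (S3) they form finitely many definable curves. Apply (S4) to their components, with a common $q$. The curves lie in $Q$, so no negative powers occur. This proves (a).

For (b), let $\mu(s)$ be the supremum of all $\mu\in(0,1]$ with the following property: for every $j$ and every $z$ with $\|z-\zeta_j(s)\|\le\mu$, the pair $(z,s^q)$ is regular and

$$
\mu\,\|\mathcal T_w(z,s^q)-\zeta_j(s)\|\le\|z-\zeta_j(s)\|^2.
$$

The property persists when $\mu$ decreases. Local quadratic convergence of Newton's method at a regular zero gives $\mu(s)>0$. Since $\mu(\cdot)$ is definable, (S4) gives $\mu(s)>s^\nu$ for some $\nu$ and all small $s$.

For (c), consider the compact set of all $z\in Q$ with $\|z-\zeta_j(s)\|\ge s^{\nu+2}$ for every $j$. Let $\mu'(s)$ be the minimum of $\|F_w(\cdot,s^q)\|$ on this set, or $1$ if the set is empty. The function $\mu'$ is definable, and it is positive by (a). Hence $\mu'(s)>s^{\nu'}$ for some $\nu'$ and all small $s$. □

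We refer to the curves $\zeta_j$ as *branches*. The role of quasinormality is to keep the points $z_p$ in a fixed ball $Q$.

**Example 1.** Consider

$$
\min_{x\in\mathbb R^3}\ x_1+x_2^4\quad\text{s.t.}\quad G(x)=\begin{pmatrix}0&x_1\\x_1&0\end{pmatrix}\preceq0 .
$$

(i) *Quasinormality holds at every feasible point.* A configuration as in Definition 1 needs $x_1^k\ne0$, so $\Omega$ has eigenvectors $(1,\pm1)/\sqrt2$. Condition (i) gives $\Omega_{12}=0$, so $\Omega$ is a positive multiple of the identity. Condition (ii) then requires both $x_1^k>0$ and $-x_1^k>0$.

(ii) *The classical assumptions fail.* The solutions form the $x_3$-axis, the multiplier set is unbounded, and neither Robinson's condition nor quadratic growth holds. On the path, $4x_2^3+t(x_2-a_2)=0$. If $a_2\ne0$, then $x_2\sim(a_2t/4)^{1/3}$, so $q$ must be a multiple of $3$.

By contrast, RQN fails for the problem of minimizing $x$ subject to $x^2\le0$. There the multiplier on the path behaves like $(4t)^{-1/3}$ and leaves every ball.

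## 4 An extrapolated Newton method

The following procedure tries to follow a branch to its endpoint. It uses a guess $q$ for the exponent in Proposition 1 and extrapolates from the last $p$ iterates.

---

**Algorithm 1** Extrapolated Newton run

**Step 0 (Initialization):** The input consists of $z,w\in\mathbb E$, $t\in(0,1)$ and integers $p\ge2$, $q\ge1$. Set

$$
\beta:=(4/3)^{1/p},\qquad s_0:=t^{1/q},\qquad s_k:=s_0^{\beta^k}.
$$

**Step 1 (Start-up):** For $i=0,\dots,p-1$, set $\sigma_i:=s_0+i\,s_0^p/p$, and obtain $y^i$ by applying $\mathcal T_w(\cdot,\sigma_i^q)$ to $z$ a total of $\lceil2\log_2p\rceil$ times. Let $P_0$ be the polynomial of degree less than $p$ with $P_0(\sigma_i)=y^i$. Set $z^0:=y^0$ and $k:=1$.

**Step 2 (Prediction):** If $k<p$, let $P_k:=P_0$. Otherwise, let $P_k$ be the polynomial of degree less than $p$ with $P_k(s_i)=z^i$ for $k-p\le i<k$. Set $\hat z^k:=P_k(s_k)$.

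**Step 3 (Newton Step):** Set $z^k:=\mathcal T_w(\hat z^k,s_k^q)$.

**Step 4 (Test):** If

$$
\|F_w(\hat z^k,s_k^q)\|+\|z^k-\hat z^k\|+\|z^k-z^{k-1}\|\le\sqrt{s_{k-1}}, \tag{4}
$$

set $k:=k+1$ and return to Step 2. Otherwise, abandon the run.

---

The run is also abandoned if a Newton step is requested at a pair that is not regular. A run that is never abandoned is called *successful*.

*Remark* 1. After the start-up, an iteration consists of one linear combination of $p$ stored vectors and one Newton step. The problem data are evaluated at a single point, and no optimization subproblem is solved.

**Lemma 2.** *A successful run converges with R-order at least $\beta$ to a zero $\bar z$ of $N$. Consequently, $\Pi(z^k)$ converges with R-order at least $\beta$ to the KKT triple $\Pi(\bar z)$.*

*Proof.* Since $s_{i+1}/s_i\le s_0^{\beta-1}<1$, condition (4) makes $\{z^k\}$ a Cauchy sequence. Its limit satisfies

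$$
\|z^k-\bar z\|\le\sum_{i\ge k}\sqrt{s_i}\le\frac{(\sqrt{s_0})^{\beta^k}}{1-s_0^{(\beta-1)/2}}.
$$

By (4) again, $\hat z^k\to\bar z$ and $N(\bar z)=F_w(\bar z,0)=0$. Finally, $\Pi$ is nonexpansive. □

To prove that successful runs occur, we need an extrapolation estimate whose constants do not depend on $p$.

**Lemma 3.** *Let $\zeta$ be an $\mathbb E$-valued convergent power series. There are $C_0,\bar\sigma>0$ such that the following holds for all $p\ge2$, $A\ge1$ and $0<\sigma\le\bar\sigma$. Let the point $s$ and the distinct nodes $\sigma_0,\dots,\sigma_{p-1}$ lie in $[0,\sigma]$ and satisfy*

$$
\frac{|s-\sigma_i|}{|\sigma_j-\sigma_i|}\le\frac{2pA}{|i-j|}\qquad(i\ne j). \tag{5}
$$

*If $P$ is a polynomial of degree less than $p$ with $\|P(\sigma_i)-\zeta(\sigma_i)\|\le\varepsilon$ for all $i$, then*

$$
\|P(s)-\zeta(s)\|\le(C_0\sigma)^p+(4e)^pA^{p-1}\varepsilon .
$$

*Proof.* Choose $R>0$ smaller than the radius of convergence, let $M\ge1$ bound $\|\zeta\|$ on the complex circle $|u|=R$, and put $\bar\sigma:=R/2$. Let $P^*$ interpolate $\zeta$ exactly at the nodes. Hermite's formula gives

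$$
\zeta(s)-P^*(s)=\frac1{2\pi\mathrm i}\oint_{|u|=R}\ \prod_{i=0}^{p-1}\frac{s-\sigma_i}{u-\sigma_i}\cdot\frac{\zeta(u)}{u-s}\,du .
$$

The norm of this expression is at most $2M(2\sigma/R)^p\le(C_0\sigma)^p$, where $C_0:=4M/R$. By Lagrange's formula and (5),

$$
\|P(s)-P^*(s)\|\le\varepsilon\sum_{j=0}^{p-1}\frac{(2pA)^{p-1}}{j!\,(p-1-j)!}=\varepsilon\,\frac{(4pA)^{p-1}}{(p-1)!}\le(4e)^pA^{p-1}\varepsilon,
$$

because $p^{p-1}/(p-1)!=p^p/p!\le e^p$. □

**Proposition 2.** *Let $Q$, $w\notin\mathcal W_Q$ and $q$ be as in Proposition 1. There are $p_0$ and $t_0>0$ such that Algorithm 1 is successful whenever*

$$
p\ge p_0,\qquad 0<t\le t_0,\qquad z\in Q,\qquad\|F_w(z,t)\|\le t^p .
$$

*Moreover, some branch $\zeta$ satisfies $\|z-\zeta(s_0)\|\le s_0$ and*

$$
\|z^k-\zeta(s_k)\|\le s_k^p\qquad\text{for all }k\ge0. \tag{6}
$$

*Proof.* Take $p_0:=\max\{3\nu,\nu'\}$. Choose $C_0$ and $\bar\sigma\le\bar s$ so that Lemma 3 applies to every branch and every branch is $C_0$-Lipschitz on $[0,\bar\sigma]$. Put $C_1:=2C_0+4e$. Let $C_F$ be a Lipschitz constant of $F_w(\cdot,\tau)$ on the unit neighborhood of $Q$, valid for all $\tau\in[0,1]$, and put $C_2:=C_F+C_0+4$. Choose $t_0$ so that $t\le t_0$ implies

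$$
s_0\le\min\{\bar\sigma/2,\ e^{-4},\ C_1^{-12},\ C_2^{-2}\}. \tag{7}
$$

None of these choices depends on $p$. Since $t^p\le s_0^{\nu'}$, Proposition 1(c) gives a branch $\zeta$ with $\|z-\zeta(s_0)\|\le s_0^{\nu+2}$.

(a) *The start-up.* We have $s_0\le\sigma_i\le2s_0$ and, since $p\ge\nu+2$,

$$
\|z-\zeta(\sigma_i)\|\le s_0^{\nu+2}+C_0s_0^p\le s_0^{\nu+1}.
$$

By Proposition 1(b), each Newton step is defined and turns an error $\varepsilon$ into an error of at most $s_0^{-\nu}\varepsilon^2$. After $l$ steps the error is at most $s_0^{\nu+2^l}$. Hence $\|y^i-\zeta(\sigma_i)\|\le s_0^{p^2}$, which proves (6) for $k=0$.

For $s\in[0,s_0]$, condition (5) holds with $A=s_0^{1-p}$. Lemma 3, with $\sigma=2s_0$, yields

$$
\|P_0(s)-\zeta(s)\|\le(2C_0s_0)^p+(4e)^ps_0^{p^2-(p-1)^2}\le(C_1s_0)^p. \tag{8}
$$

(b) *The prediction.* Let $k\ge1$, and assume (6) for all smaller indices. We claim that

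$$
\|\hat z^k-\zeta(s_k)\|\le\big(C_1s_k^{3/4}\big)^p\le s_k^{2p/3}. \tag{9}
$$

The second inequality follows from (7). If $k<p$, then $s_0\le s_k^{3/4}$, and the first inequality follows from (8).

Suppose that $k\ge p$. Since $\beta-1\ge1/(4p)$ and $s_0\le e^{-4}$, we have $s_{i+1}/s_i\le e^{-1/p}$. For distinct $i,j\in\{k-p,\dots,k-1\}$, it follows that

$$
|s_j-s_i|\ge s_i\big(1-e^{-|i-j|/p}\big)\ge\frac{|i-j|}{2p}\,s_i\ge\frac{|i-j|}{2p}\,|s_k-s_i|.
$$

Thus (5) holds with $A=1$. Lemma 3, with $\sigma=s_{k-p}=s_k^{3/4}$ and $\varepsilon=\sigma^p$, proves (9).

(c) *The Newton step.* By (9), Proposition 1(b) and $p\ge3\nu$, the step is defined and

$$
\|z^k-\zeta(s_k)\|\le s_k^{4p/3-\nu}\le s_k^p .
$$

This is (6) for the index $k$.

(d) *The test.* Since $F_w(\zeta(s_k),s_k^q)=0$, the three terms in (4) are at most $C_Fs_k$, $2s_k$ and $(C_0+2)s_{k-1}$, respectively. Their sum is at most $C_2s_{k-1}\le\sqrt{s_{k-1}}$. Hence the run continues, and the induction is complete. □

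## 5 Superlinear convergence under quasinormality

The quantities $q$, $p_0$ and $t_0$ are not known in advance. The outer method finds suitable values by starting runs from the successive augmented Lagrangian iterates.

---

**Algorithm 2** Augmented Lagrangian method with extrapolation

**Step 0 (Initialization):** Choose $\{\rho_p\}$ and $\{w_p\}$ as in Definition 2. Set $p:=2$.

**Step 1 (Subproblem Solution):** Compute the term $x_p$ of an augmented Lagrangian sequence, and form $z_p$ by (2).

**Step 2 (Extrapolation):** For $q=1,\dots,p$ in turn, execute Algorithm 1 with $z=z_p$, $w=w_p$ and $t=1/\rho_p$.

**Step 3 (Update):** If all these runs are abandoned, set $p:=p+1$ and return to Step 1.

---

The runs do not influence Step 1. We may therefore regard the whole sequence $\{x_p\}$ as given, although the algorithm stops computing it once a successful run begins. We consider two rules for the centers.

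**(C1)** The center is a fixed point $w\notin\mathcal W$, where $\mathcal W$ is the union of the sets $\mathcal W_Q$ over the balls $Q$ with center $0$ and positive integer radius.

**(C2)** The centers lie in a ball, and each point of some dense subset of that ball occurs infinitely often.

The set $\mathcal W$ has measure zero, so a center drawn from any distribution with a density satisfies (C1) with probability one. Rule (C2) is deterministic and independent of the problem. Neither rule imposes a genericity assumption on $f$, $H$ or $G$.

**Theorem 1.** *Let $f$, $H$ and $G$ be real-analytic, and let $\{x_p\}$ be the augmented Lagrangian sequence used in Algorithm 2. Assume one of the following:*

*(a) rule (C1) is used, and some accumulation point $x^*$ of $\{x_p\}$ is feasible and satisfies RQN;*

*(b) rule (C2) is used, $\{x_p\}$ is bounded, and all its accumulation points are feasible and satisfy RQN.*

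*Then, after finitely many subproblems and Newton steps, Algorithm 2 enters a successful run. From then on it takes one Newton step per iteration, and the triples $(x^k,\Lambda^k,\Omega^k):=\Pi(z^k)$ satisfy*

$$
\|(x^k,\Lambda^k,\Omega^k)-(\bar x,\Lambda,\Omega)\|\le C\theta^{\beta^k}
$$

*for some KKT triple $(\bar x,\Lambda,\Omega)$ and some $C>0$, $\theta\in(0,1)$ and $\beta>1$. In particular, this holds with quasinormality in place of RQN.*

*Proof.* We first find a ball $Q$, a center $w\notin\mathcal W_Q$ and an infinite index set $K$ such that

$$
z_p\in Q\quad\text{and}\quad w_p=w\qquad\text{for all }p\in K. \tag{10}
$$

In case (a), let $x_p\to x^*$ along $K$. By Lemma 1 and (2), $\{z_p\}_{p\in K}$ is bounded, so it lies in one of the balls in (C1).

In case (b), every subsequence of $\{x_p\}$ has a further subsequence to which Lemma 1 applies. Hence the whole sequence $\{z_p\}$ lies in a ball $Q$. Since $\mathcal W_Q$ is nowhere dense, some center $w\notin\mathcal W_Q$ occurs infinitely often. This gives (10).

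Let $q$ be the exponent that Proposition 1 associates with $Q$ and $w$. For all large $p\in K$, we have $p\ge\max\{p_0,q\}$ and $t_p\le t_0$. By (3) and Proposition 2, the run with parameters $(p,q)$ started at $z_p$ is successful. Only finitely many runs precede it, and an abandoned run takes finitely many steps. Thus the algorithm either reaches this run or enters a successful one earlier. Lemma 2 completes the proof. □

*Remark* 2. The proof gives some further information.

i) In case (a), the runs constructed in the proof converge to a triple whose primal part is $x^*$ itself, provided $p\in K$ is large. Indeed, the limit of such a run is one of the finitely many endpoints $\zeta_j(0)$, and its distance to $z_p$ tends to zero. Algorithm 2 may settle on another KKT point if an earlier run succeeds.

ii) Suppose that the branch in (6) is $\zeta(s)=\bar z+cs^d+\cdots$, with $c\ne0$ and $d<p$. Then $\|z^k-\bar z\|/s_k^d\to\|c\|$, so the convergence is also Q-superlinear, with order $\beta$.

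iii) Under (C1), if no run is ever successful, then every accumulation point of $\{x_p\}$ is either an infeasible stationary point of $\Phi$ or a feasible point violating RQN.

The assumptions on $\{x_p\}$ can be replaced by assumptions on the problem. We give two instances.

**Corollary 1.** *Let the data be real-analytic. Suppose that $f$ is bounded below, that $f+\Phi$ has bounded level sets, and that every feasible point satisfies RQN. Let $\tilde x$ be feasible, and choose each $x_p$ so that (1) holds and $\varphi_p(x_p)\le\varphi_p(\tilde x)$. Then the conclusion of Theorem 1 holds under either (C1) or (C2).*

*Proof.* Such points exist because $\varphi_p$ is coercive. Since $\tilde x$ is feasible, the values $\varphi_p(\tilde x)$ are bounded. Hence $f(x_p)$ is bounded above and, as $f$ is bounded below, $\Phi(x_p)\to0$. Therefore $\{x_p\}$ is bounded and its accumulation points are feasible, so Theorem 1 applies. □

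**Corollary 2.** *Let the data be real-analytic, with $f$ convex, $H$ affine, and $\langle G(\cdot),\Omega\rangle$ convex for every $\Omega\succeq0$. If a KKT triple exists, then the conclusion of Theorem 1 holds under either (C1) or (C2). In particular, it holds for every linear semidefinite program whose primal and dual problems have solutions with equal values.*

*Proof.* Each $\varphi_p$ is strongly convex, so (1) can be satisfied. We claim that

$$
\langle N(z)-N(z'),\Pi(z)-\Pi(z')\rangle\ge0\qquad\text{for all }z,z'\in\mathbb E .
$$

To see this, add the gradient inequalities for the convex functions $\mathcal L(\cdot,\Lambda,[Z]_+)$ and $\mathcal L(\cdot,\Lambda',[Z']_+)$ to the projection inequality

$$
\big\langle (Z-[Z]_+)-(Z'-[Z']_+),\,[Z]_+-[Z']_+\big\rangle\ge0 .
$$

Now let $N(z^*)=0$. Together with (3), the claim gives

$$
t_p\langle\Pi(z_p)-w_p,\Pi(z_p)-\Pi(z^*)\rangle\le t_p^{\,p}\,\|\Pi(z_p)-\Pi(z^*)\|.
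$$

Hence $\|\Pi(z_p)-\Pi(z^*)\|\le\|w_p-\Pi(z^*)\|+1$, and $\{z_p\}$ is bounded by (2). Feasibility and RQN were used in the proof of Theorem 1 only to obtain this boundedness, so the rest of that proof applies. □

## 6 The order must depend on the problem

The order $(4/3)^{1/p}$ in Theorem 1 may be close to one. For a single analytic equation $g(u)=0$, Newton's method applied to $g/g'$ converges quadratically at a root of any multiplicity, so one might hope for a uniform order here as well. We show that no deterministic method achieves this.

Consider the problem of minimizing $f(x)$ over $x\in\mathbb R^2$ subject to one scalar constraint $h(x)=0$. A *deterministic method of derivative order $r$* generates points $x^1,x^2,\dots$, where $x^k$ is an arbitrary function of the Taylor polynomials of degree $r$ of $f$ and $h$ at $x^1,\dots,x^{k-1}$. There is no restriction on memory or arithmetic.

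**Theorem 2.** *Let $r\ge0$ and $\beta>1$, and fix a deterministic method of derivative order $r$. There are real-analytic functions $f,h:\mathbb R^2\to\mathbb R$ and $\theta\in(0,1)$ such that $\nabla h$ never vanishes, the problem has exactly one KKT point $\bar x$, this point is its unique global minimizer, and*

$$
\|x^k-\bar x\|\ge\theta^{\beta^k}\qquad\text{for all }k\ge1 .
$$

*In particular, quasinormality holds, and the method does not converge to $\bar x$ with any R-order larger than $\beta$.*

As in classical lower bounds for root finding [6], we perturb the data without changing the information already supplied. The additional idea is to keep the constraint curve away from the most recent points. This hides the location of a very flat minimizer.

*Proof.* The componentwise hyperbolic tangent is a nonexpansive analytic diffeomorphism from $\mathbb R^2$ onto $(-1,1)^2$. It therefore suffices to construct the problem on this square. Write $x=(u,v)$ and $x^k=(u_k,v_k)$.

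(a) *A family of problems.* Let $\|\cdot\|_\infty$ be the supremum norm on the complex polydisc $\{|u|<2,\ |v|<2\}$. We take

$$
f=\psi^d+gh,
$$

where $d\ge2$ is even and $\psi=\psi(u)$, $h$ and $g$ are bounded holomorphic functions, real at real points, with

$$
\|\psi-u\|_\infty\le\tfrac18,\qquad\|h-v\|_\infty\le\tfrac18. \tag{11}
$$

By Cauchy's estimates, $h$ is $2$-Lipschitz on the square, $\partial_vh>0$ there, and

$$
\tfrac12|u-u'|\le|\psi(u)-\psi(u')|\le2|u-u'|\qquad(|u|,|u'|\le\tfrac32).
$$

The feasible set is a graph over $u\in(-1,1)$, on which $f=\psi(u)^d$. Hence the feasible point $\bar x$ at which $\psi$ vanishes is the only KKT point and the only global minimizer. Moreover,

$$
\|x-\bar x\|\ge|\psi(u)|/2. \tag{12}
$$

(b) *Constants.* Put $\kappa:=r+1$. Choose $\gamma\in(0,1/2)$ and then an integer $L\ge1$ such that

$$
(1-2\gamma)\beta>1,\qquad\kappa\beta^{-L}\Big(L+\frac\beta{\beta-1}\Big)<\gamma .
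$$

Define $J_0:=0$, $J_{l+1}:=3+\kappa LJ_l$ and $J:=J_L$. Choose an even $d$ with

$$
\beta^{-L}(d-\kappa L)\ge J\kappa L+1. \tag{13}
$$

Finally, put $\delta_k:=\delta^{\beta^k}$ for $k\in\mathbb Z$, where $\delta\in(0,1/8)$ is small. For fixed $C,\epsilon>0$, the inequality $C^k\delta_k^\epsilon\le1$ holds for all $k\ge1$ once $\delta$ is small enough. We use this for finitely many pairs $(C,\epsilon)$, all determined by the constants above. In particular, we may assume that

$$
\sum_{j>k}\delta_j^{1-2\gamma}\le\delta_k\quad(k\ge0),\qquad 2\delta_k\le\delta_k^{1-2\gamma}\le2^{-L}\delta_{k-L}\le\tfrac14\quad(k\ge1). \tag{14}
$$

Start with $\psi=u$, $h=v$ and $g=0$. At stage $k$, the method selects $x^k$. We then change each of $\psi,h,g$ by at most $\delta_k^{1-2\gamma}$ in norm, preserving the Taylor polynomials of degree $r$ of $f$ and $h$ at $x^1,\dots,x^{k-1}$, so that

$$
|h(x^k)|\ge\delta_k\prod_{i<k}\|x^k-x^i\|^\kappa,\qquad|\psi(u_k)|\ge2\delta_k. \tag{15}
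$$

Only then does the method receive the data at $x^k$. By (14), condition (11) holds throughout, and $|\psi(u_k)|\ge\delta_k$ at all later stages. The value $h(x^k)$ never changes again. Parts (c)–(e) describe stage $k$.

(c) *Moving the constraint.* For $i<k$, let $l_i$ be a real affine function with unit gradient such that $l_i(x^i)=0$ and $l_i(x^k)=\|x^k-x^i\|$. Add $\pm\delta_k\prod_{i<k}l_i^\kappa$ to $h$, choosing the sign so that the first inequality in (15) holds. The change has norm at most $5^{\kappa k}\delta_k\le\delta_k^{1-2\gamma}$, and it preserves the earlier Taylor polynomials of $h$ and $f$.

If $|\psi(u_k)|\ge2\delta_k$, the stage is complete. Assume from now on that $|\psi(u_k)|<2\delta_k$.

(d) *Near and far points.* For $i<k$, put $b_i:=|\psi(u_i)|\ge\delta_i$. At most $L-1$ of these numbers are smaller than $\delta_{k-L}$. Hence, for some $\sigma=2^{-j}\delta_{k-L}$ with $1\le j\le L$, none of them lies in $[\sigma,2\sigma)$. Call $i$ *near* if $b_i<\sigma$ and *far* otherwise. There are fewer than $L$ near indices.

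If $u\in(-1,1)$ satisfies $|\psi(u)|\le\sigma$ and $i$ is far, then

$$
|u-u_i|\ge b_i/4\ge\max\{\delta_i,\sigma\}/4 .
$$

Therefore, for such $u$ and any set $I$ of far indices,

$$
\prod_{i\in I}|u-u_i|^\kappa\ge4^{-\kappa k}\Big(\sigma^L\,\delta_{k-L}^{\beta/(\beta-1)}\Big)^\kappa\ge4\delta_k^\gamma, \tag{16}
$$

where the last inequality follows from the choice of $L$. This estimate applies to $u=u_i$ for near $i$ and, by (14), to $u=u_k$.

We claim that

$$
|h(x^i)|\ge\delta_k^J\qquad\text{for every near }i. \tag{17}
$$

Take the near indices in increasing order. Suppose that $|h(x^j)|\ge\tau$ for all near $j<i$, where $0<\tau\le1$; for the first near index take $\tau=1$. If $\|x^i-x^j\|\le\tau/4$ for one such $j$, then $|h(x^i)|\ge\tau/2$. Otherwise, (15) at stage $i$ and (16) give $|h(x^i)|\ge\delta_k^2(\tau/4)^{\kappa L}$. In both cases $|h(x^i)|\ge\delta_k^3\tau^{\kappa L}$. The recursion defining $J$ now proves (17).

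(e) *Moving the minimizer.* Set

$$
\tilde\psi:=\psi+\chi,\qquad\chi(u):=4\delta_k\prod_{i\text{ far}}\Big(\frac{u-u_i}{u_k-u_i}\Big)^\kappa .
$$

Then $|\tilde\psi(u_k)|\ge2\delta_k$. By (16) and (14),

$$
\|\chi\|_\infty\le3^{\kappa k}\delta_k^{1-\gamma}\le\delta_k^{1-2\gamma}\le\sigma .
$$

We have $\tilde\psi^d-\psi^d=\chi S$, where $S:=\sum_{j=0}^{d-1}\tilde\psi^j\psi^{d-1-j}$. This change vanishes to order $\kappa$ at the far points. We cancel it at the near points by modifying $g$.

Let $T$ be the Hermite interpolation polynomial of $S$ at the near nodes $u_i$, each listed $\kappa$ times, with $T=0$ if there are none. Let $\xi$ be the zero of $\psi$ in $(-1,1)$. The near nodes lie within $2\sigma$ of $\xi$, and $|S|\le d(7\sigma)^{d-1}$ on the circle $|u-\xi|=3\sigma$. By Cauchy's formula, the divided differences of order $j$ of $S$ at these nodes are at most $C\sigma^{d-1-j}$ in absolute value. Here and below, $C$ depends only on $d$, $\kappa$ and $L$. Newton's form of $T$ then gives

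$$
\|T\|_\infty\le C\sigma^{d-\kappa L}.
$$

Next, let $B:=\prod_{i\text{ near}}(1-h/h(x^i))^\kappa$. The quotient $(B-1)/h$ is a polynomial in $h$, and by (17) its norm is at most $C\delta_k^{-J\kappa L}$. Define

$$
\tilde g:=g+\chi T\,\frac{B-1}{h}.
$$

Since $\sigma\le\delta_k^{\beta^{-L}}$, condition (13) yields $\|\tilde g-g\|_\infty\le C\delta_k\|\chi\|_\infty\le\delta_k^{1-2\gamma}$. The resulting change in the objective is

$$
(\tilde\psi^d+\tilde gh)-(\psi^d+gh)=\chi\,\big((S-T)+TB\big).
$$

At a far point, $\chi$ vanishes to order $\kappa$. At a near point, both $S-T$ and $B$ do. All earlier Taylor polynomials of degree $r$ are thus preserved, and replacing $(\psi,g)$ by $(\tilde\psi,\tilde g)$ completes stage $k$.

(f) *The limit problem.* By (14), the three functions converge uniformly on the polydisc, and their limits satisfy (11). Their derivatives converge locally uniformly. Hence the limit problem has, at each $x^k$, exactly the Taylor polynomials supplied at stage $k$, and the method generates the same sequence when applied to it. Since $|\psi(u_k)|\ge\delta_k$, inequality (12) gives

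$$
\|x^k-\bar x\|\ge\delta_k/2\ge(\delta/2)^{\beta^k}. \qquad\square
$$

*Remark* 3. If a method reports estimates that differ from its evaluation points, one can interleave the two sequences and apply Theorem 2 with $\sqrt\beta$ in place of $\beta$. The same bound then holds for the estimates.

## 7 Conclusions

For analytic NSDP, the constraint qualification that bounds augmented Lagrangian multipliers also permits superlinear primal-dual convergence, at the eventual cost of one Newton step per iteration. Under the hypotheses of Theorem 1, second-order conditions, strict complementarity and nondegeneracy are not needed to obtain an order greater than one. By Theorem 2, a deterministic method with derivatives of fixed order needs some further assumption to guarantee an order that is independent of the problem. For merely smooth data, a result like Theorem 1 should not be expected, since bisection is asymptotically nearly optimal already for scalar $C^\infty$ equations with zeros of arbitrary multiplicity [23].

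The results are asymptotic and assume exact arithmetic. We give no bound on the work done before the successful run, and in the nonconvex case its limit is a KKT point that need not be a minimizer. High-degree extrapolation may also require extended precision. Bounding the exponents of Proposition 1 for structured problem classes, and estimating $q$ from the iterates, are natural next steps toward a practical implementation.
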